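# Square-root acceleration of overlapping multisplitting (restricted additive Schwarz) methods for symmetric M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlapping multisplitting method whose weights form a partition of the identity, also called restricted additive Schwarz, is nonsymmetric even for a symmetric matrix. Classical Schwarz theory therefore does not apply to it. For symmetric M-matrices, under three conditions on the subdomains, its acceleration by GMRES is shown to converge at a rate given by the square root of a stable decomposition constant. The conditions are verified for $(2d+1)$-point diffusion schemes on a cube, $d\ge2$, with arbitrary coefficients of bounded contrast, mesh size $h$, cubical subdomains of side $H$, and overlap $h\le\delta\le H/8$. The convergence factor is $1-c\sqrt{H\delta}$ for the one-level method and $1-c\sqrt{\delta/H}$ with the standard multilinear coarse space. These are the classical rates of symmetric additive Schwarz with conjugate gradients. The coarse correction is unweighted when $\delta/H$ is below a fixed threshold, and is multiplied by a fixed constant otherwise. The subdomain systems are solved exactly or by sufficiently many inner iterations.

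## 1. Introduction

We consider the parallel solution of a linear system

$$Ax=b, \tag{1.1}$$

where $A$ is a symmetric nonsingular M-matrix of order $n$. Let $W_1,\dots,W_L$ be a partition of the indices, and let $\Omega_\ell\supseteq W_\ell$ be overlapping sets. Let $E_\ell$ be the diagonal matrix with ones on $W_\ell$ and zeros elsewhere. Let $A_\ell$ be the principal submatrix of $A$ on $\Omega_\ell$, and let $G_\ell$ be $A_\ell^{-1}$ padded with zeros.

**Algorithm 1 (Overlapping multisplitting).** Given $x_0$, for $k=1,2,\dots$ compute

$$x_k=x_{k-1}+P(b-Ax_{k-1}),\qquad P=\sum_{\ell=1}^LE_\ell G_\ell . \tag{1.2}$$

This is a multisplitting method in the sense of O'Leary and White [13], whose theorem gives its convergence. Frommer and Pohl [9] compared it with Block Jacobi. Approximating the local solves by means of splittings $A_\ell=B_\ell-C_\ell$ gives a two-stage method.

**Algorithm 2 (Two-stage overlapping multisplitting).** Proceed as in Algorithm 1, with $G_\ell$ replaced by

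$$P_\ell=(I-R_\ell^{s(\ell)})G_\ell,\qquad R_\ell=B_\ell^{-1}C_\ell . \tag{1.3}$$

Bru, Migallón, Penadés and Szyld [2] proved convergence of this algorithm, and of its non-stationary and asynchronous versions, for weak regular inner splittings and any number of inner iterations. Their theory does not quantify the effect of the overlap, of the number of subdomains, or of $s(\ell)$.

In practice these methods serve as preconditioners; see Huang and O'Leary [11]. Let $V_0$ be a coarse space, possibly $\{0\}$. Let $G_0$ be the Galerkin coarse solver, so that $\Pi_0=G_0A$ is the $A$-orthogonal projection onto $V_0$.

**Algorithm 3 (Accelerated overlapping multisplitting).** Given $0<\eta\le1$, apply GMRES [14], without restarts, to (1.1) with the preconditioner $P+\eta G_0$.

With $\eta=1$ this is the restricted additive Schwarz (RAS) method of Cai and Sarkis [4], one of the most widely used parallel preconditioners; see the survey [6]. Its symmetric relative $G_0+\sum_\ell G_\ell$ is well understood. For elliptic problems, conjugate gradients with that preconditioner need $O((H\delta)^{-1/2})$ steps per digit without a coarse space and $O((H/\delta)^{1/2})$ with one; see Dryja and Widlund [7] and [17].

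Much less is known for $P$. Frommer and Szyld [10] gave convergence and comparison theorems in weighted max-norms, and Efstathiou and Gander [8] identified (1.2) with the parallel Schwarz iteration. Cai, Dryja and Sarkis [3] obtained condition number bounds after modifying the method to make it symmetric. Sarkis and Dryja [15] treated the unmodified method in one dimension. Strehlow, Ma and Scheichl [16] and Nataf and Parolin [12] obtained contraction estimates using coarse spaces built from local eigenproblems. To our knowledge, neither of the two classical bounds has been proved for RAS itself in more than one dimension.

In this paper we prove both for the diffusion schemes described in the abstract, with the stated proviso on $\eta$. The starting point is the structure used in [2]: both $P$ and $I-PA$ are nonnegative. From it we construct a partition of unity determined by the method. This shows that $PA$ is symmetric up to a term of lower order, and that its small eigenvalues $\mu$ lie in a cusp $|\arg\mu|\le C|\mu|^{1/2}$. Such a cusp is thin enough for Chebyshev acceleration.

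Section 2 contains the notation and the partition of unity. Section 3 studies the stationary iterations, and section 4 the accelerated one. In section 5 the hypotheses are verified for the model problem.

## 2. Preliminaries

Inequalities between vectors or matrices are entrywise; see [1] for the basic facts on M-matrices. We write $v(i)$ for the entries of $v$ and $\mathbf 1$ for the vector of ones. A symmetric positive diagonal scaling changes the iteration matrices only by a similarity, so we assume throughout that

$$\kappa:=A\mathbf 1\ge0 .$$

Adjoin an index $0$ at which every vector vanishes. Put $c_{ij}=-a_{ij}$ for distinct $i,j\ge1$, and $c_{i0}=c_{0i}=\kappa(i)$. A pair $\{i,j\}$ with $c_{ij}>0$ is an *edge*. For complex vectors,

$$(Av)(i)=\sum_jc_{ij}(v(i)-v(j)),\qquad a(u,v):=u^*Av,\qquad \|v\|_A^2=\sum_{\text{edges}}c_{ij}|v(i)-v(j)|^2 .$$

The *energy* of $v$ on a set of edges is the corresponding part of the last sum.

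Let $V_\ell$ be the space of vectors supported in $\Omega_\ell$. Then $\Pi_\ell=G_\ell A$ is the $A$-orthogonal projection onto $V_\ell$. The iteration matrix of Algorithm 1,

$$T=I-PA=\sum_\ell E_\ell(I-\Pi_\ell),$$

satisfies $T\ge O$, $T\mathbf 1\le\mathbf 1$ and $\rho(T)<1$; see [2], [13]. Sums over $\ell$ run from $1$ to $L$. Define

$$\pi=(I-T^T)^{-1}\kappa\ge\kappa,\qquad q_\ell=G_\ell E_\ell\pi\ge0 .$$

We write $\langle u,v\rangle_\pi=\sum_i\pi(i)\overline{u(i)}v(i)$, with seminorm $\|\cdot\|_\pi$, and similarly with the weight $\kappa$.

**Lemma 2.1.**

(a) *$\sum_\ell q_\ell=\mathbf 1$.*

(b) *$Aq_\ell=E_\ell\pi-n_\ell$, where $n_\ell\ge0$ is supported on the indices outside $\Omega_\ell$ that are adjacent to $\Omega_\ell$. Moreover, $\sum_\ell n_\ell=\pi-\kappa$.*

(c) *$\|Tv\|_\pi\le\|v\|_\pi$ for all $v$.*

(d) *$\|E_\ell v\|_\pi\le\|v\|_A$ for $v\in V_\ell$.*

*Proof.* Since $I-T^T=AP^T$, we have $AP^T\pi=A\mathbf 1$. Thus $P^T\pi=\mathbf 1$, which is (a). The first part of (b) follows from the definition of $G_\ell$ and the signs of $A$. The second follows by summing and using (a).

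For (c), use $|Tv|^2\le T|v|^2$ and $T^T\pi\le\pi$. For (d), the nonnegative matrix $G_\ell E_\ell\operatorname{Diag}(\pi)$ has row sums $q_\ell\le\mathbf 1$. Its spectral radius is therefore at most one, and it equals the maximum of $\|E_\ell v\|_\pi^2/\|v\|_A^2$ on $V_\ell$. ∎

Let $X_\ell\subseteq W_\ell$ consist of the indices that belong to $\Omega_\ell$ and to no other $\Omega_k$. By Lemma 2.1(a), $q_\ell=1$ on $X_\ell$. Let $X=\bigcup_\ell X_\ell$, and let $\Gamma=\{1,\dots,n\}\setminus X$ be the overlap.

Let $V^\circ$ be the space of vectors vanishing on $X$. Every vector has an $A$-orthogonal decomposition

$$v=\hat v+v^\circ,\qquad v^\circ\in V^\circ,\qquad A\hat v=0\ \text{ on }\Gamma .$$

We use three partial energies:

- $|v|_\ell^2$ is the energy on the edges with both ends in $W_\ell\cup\{0\}$.
- $|v|_b^2=\sum_\ell|v|_\ell^2$ is the broken energy, which ignores jumps between different $W_\ell$.
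- $|v|_\Gamma^2$ is the energy on all edges except those with both ends in the same $X_\ell$.

By orthogonality,

$$|v|_\Gamma^2=|\hat v|_\Gamma^2+\|v^\circ\|_A^2 . \tag{2.1}$$

**Definition 2.2.** *Let $K\ge1$. The decomposition is $K$-uniform if*

(a) *$\sum_\ell\|\Pi_\ell v\|_A^2\le K\|v\|_A^2$ for all $v$;*

(b) *$q_\ell\ge1/K$ on $W_\ell$ for all $\ell$;*

(c) *for each $u\in V^\circ$ and each $\ell$, some $v_\ell\in V_\ell$ equals $u$ on $W_\ell$ and satisfies $\|v_\ell\|_A^2\le K|u|_\ell^2$.*

Condition (a) is the usual coloring bound, and (c) is an extension property. Condition (b) can be checked on $\Omega_\ell$ alone by the maximum principle, because $q_\ell=1$ on $X_\ell$ and $Aq_\ell\ge E_\ell\kappa$ on $\Omega_\ell$.

In sections 2–4, $C$ and $c$ denote positive constants depending only on $K$. For a $K$-uniform decomposition, (c) makes $|\cdot|_b$ a norm on $V^\circ$. Let $\Theta\ge1$ satisfy $\|u\|_A\le\Theta|u|_b$ on $V^\circ$. By (c), one may always take $\Theta^2=K\operatorname{cond}(A)$. The norm

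$$\|v\|_*=\|\hat v\|_A+|v^\circ|_b$$

satisfies

$$\|v\|_*\le\sqrt2\,\|v\|_A,\qquad \|v\|_A\le\Theta\|v\|_* . \tag{2.2}$$

**Lemma 2.3.** *For a $K$-uniform decomposition,*

$$\|u\|_\pi^2\le K|u|_b^2\quad(u\in V^\circ),\qquad \|PAv\|_\pi^2\le K\|v\|_A^2,\qquad \|PAv\|_\pi\le C\|v\|_* .$$

*Proof.* The first two bounds combine Lemma 2.1(d) with parts (c) and (a) of Definition 2.2. For the third, apply the second to $\hat v$, and use $\|PAv^\circ\|_\pi\le2\|v^\circ\|_\pi$. ∎

## 3. Stationary Iterations

We first bound the rate of Algorithms 1 and 2. We then prove the estimate for one step on which acceleration depends.

**Theorem 3.1.** *Let the splittings $A_\ell=B_\ell-C_\ell$ be weak regular, with $C_\ell$ symmetric positive semidefinite. Let $1\le s(\ell)\le\infty$, where $\infty$ denotes an exact solve. Suppose that every $u$ can be written as $\sum_\ell E_\ell v_\ell$, with $v_\ell\in V_\ell$ and*

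$$\sum_\ell v_\ell^*\bigl(A_\ell+B_\ell/s(\ell)\bigr)v_\ell\le\tau\|u\|_A^2 .$$

*Then the iteration matrix of Algorithm 2 has spectral radius at most $1-1/\tau$.*

*Proof.* The matrices $P_\ell$ and $\tilde T=I-\sum_\ell E_\ell P_\ell A$ are nonnegative [2, (3.9)–(3.11)]. Let $r\ge0$ be a left Perron vector of $\tilde T$, and put $u=A^{-1}r$. Then

$$(1-\rho(\tilde T))\|u\|_A^2=\sum_\ell(E_\ell r)^TP_\ell r\ \ge\ \sum_\ell(E_\ell r)^TP_\ell(E_\ell r)=:Q .$$

The eigenvalues $\lambda$ of $B_\ell^{-1}A_\ell$ lie in $(0,1]$, where $(1-(1-\lambda)^s)/\lambda\ge1/(\lambda+1/s)$. Hence $P_\ell-(A_\ell+B_\ell/s(\ell))^{-1}$ is positive semidefinite on $V_\ell$. By the Cauchy–Schwarz inequality,

$$\|u\|_A^2=\sum_\ell(E_\ell r)^Tv_\ell\le\sqrt{Q\tau}\,\|u\|_A .$$

Thus $Q\ge\|u\|_A^2/\tau$. ∎

The damped Jacobi splitting $B_\ell=2\operatorname{Diag}(A_\ell)$ satisfies these hypotheses.

**Theorem 3.2.** *Let the decomposition be $K$-uniform. For any vector $e$, put $y=Te$ and $f=e-y=PAe$. Then*

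$$|y^\circ|_b\le C\|f\|_\pi , \tag{3.1}$$

*and, for every $v$ with $v=\hat v$,*

$$|a(v,y)-\langle v,f\rangle_\pi|\le C|v|_\Gamma\|f\|_\pi . \tag{3.2}$$

*Proof.* Define the positive semidefinite forms

$$\beta_\ell(u,v)=\sum_{i\ge1}q_\ell(i)\sum_{j\ge0}c_{ij}\overline{(u(j)-u(i))}\,(v(j)-v(i)).$$

Expanding the product shows that the inner sum is the $i$th entry of $\bar u\,Av+v\,A\bar u-A(\bar uv)$, where products of vectors are entrywise. By Lemma 2.1(b),

$$\beta_\ell(u,v)=q_\ell^T(\bar u\,Av+v\,A\bar u)-(E_\ell\pi-n_\ell)^T(\bar uv). \tag{3.3}$$

Let $F_\ell=(I-\Pi_\ell)e-\hat y$. It has the following properties:

- $F_\ell=y^\circ$ on $W_\ell$, and in particular $F_\ell=0$ on $X_\ell$.
- $F_\ell=y^\circ+f$ outside $\Omega_\ell$.
- $AF_\ell=-A\hat y$ on $\Omega_\ell$, and in particular $AF_\ell=0$ on $\Omega_\ell\setminus X_\ell$.

Take both arguments in (3.3) equal to $F_\ell$. The first term on the right vanishes, since $q_\ell$ is supported in $\Omega_\ell$. Summing over $\ell$ gives

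$$t^2:=\sum_\ell\beta_\ell(F_\ell,F_\ell)+\|y^\circ+f\|_\kappa^2=\|y^\circ+f\|_\pi^2-\|y^\circ\|_\pi^2 . \tag{3.4}$$

Definition 2.2(b) gives $|y^\circ|_b^2\le Kt^2$, so $\|y^\circ\|_\pi\le Kt$ by Lemma 2.3. Hence $t^2\le2Kt\|f\|_\pi+\|f\|_\pi^2$. It follows that $t\le(2K+1)\|f\|_\pi$, which proves (3.1).

Next apply (3.3) to the pair $(v,F_\ell)$. On $\Omega_\ell$ we have $F_\ell\,A\bar v=0$ and $\bar v\,AF_\ell=-\bar v\,A\hat y$. Since $\sum_\ell q_\ell=\mathbf 1$ and $a(v,\hat y)=a(v,y)$, summation gives

$$\langle v,f\rangle_\pi-a(v,y)=\sum_\ell\beta_\ell(v,F_\ell)+\langle v,y^\circ+f\rangle_\kappa .$$

An edge with both ends in one $X_k$ contributes nothing to the right side, because $F_k$ and all $q_\ell$ with $\ell\ne k$ vanish there. The Cauchy–Schwarz inequality and $\sum_\ell q_\ell=\mathbf 1$ bound the right side by $\sqrt2\,|v|_\Gamma t$ in modulus. ∎

Weighted norms such as $\|\cdot\|_\pi$, and the product rule behind (3.3), are standard tools for Markov chains. Their use here is that (3.2) compares the method with a symmetric form, with an error that involves only the differences of $v$ near the overlap and the boundary.

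## 4. Accelerated Iterations

Let $Z=PA+\eta\Pi_0$. We assume a stable decomposition with constant $\tau\ge1$: every $u$ can be written as

$$u=v_0+\sum_\ell E_\ell v_\ell,\qquad \eta^{-1}\|v_0\|_A^2+\sum_\ell\|v_\ell\|_A^2\le\tau\|u\|_A^2 , \tag{4.1}$$

with $v_0\in V_0$ and $v_\ell\in V_\ell$. The interaction of the coarse space with the overlap is measured by numbers $\sigma,\sigma'$ such that, for $v\in V_0$ and $u\in V^\circ$,

$$\eta|v|_\Gamma^2\le\sigma\|v\|_A^2,\qquad \eta|a(v,u)|^2\le\sigma\|v\|_A^2|u|_b^2,\qquad \eta\|PAv\|_\pi^2\le\sigma'\|v\|_A^2 . \tag{4.2}$$

For the one-level method, $\sigma=\sigma'=0$.

**Theorem 4.1.** *For each $K$ there are positive constants $\sigma_0,c_1,C_1,r_0$, with $c_1<r_0\le\frac12$ and $C_1\sqrt{r_0}\le\frac12$, such that the following holds. Let the decomposition be $K$-uniform, and let (4.1) and (4.2) hold with*

$$\sigma\tau\le K,\qquad \sigma\le\sigma_0,\qquad\sigma'\le\sigma_0 .$$

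*Put $r_1=r_0^2/16$. Then the spectrum of $Z$ lies in*

$$\Sigma=\bigl\{\mu:\ |1-\mu|\le1+r_1,\ \ |\mu|\ge c_1/\tau,\ \ |\arg\mu|\le C_1|\mu|^{1/2}\text{ if }|\mu|<r_0\bigr\},$$

*and for nonzero $\mu\notin\Sigma$,*

$$\|(\mu I-Z)^{-1}\|_*\le C(1+|\mu|^{-3/2}). \tag{4.3}$$

*Proof.* We take $\sigma_0\le1$. Let $(\mu I-Z)e=g$. Put $y=Te$, $f=PAe$ and $e_0=\Pi_0e$, so that

$$f=\mu e-\eta e_0-g . \tag{4.4}$$

Write

$$N=\|\hat e\|_A,\qquad \gamma=\|g\|_*,\qquad S^2=\|\hat f\|_A^2+\|f\|_\pi^2+\eta\|e_0\|_A^2 .$$

We also use the seminorm $[v]=|\hat v|_\Gamma+|v^\circ|_b$. It is at most $\|v\|_*$, and by (2.1) it is at most $\sqrt2|v|_\Gamma$.

Apply (3.2) with $v=\hat f$, and bound $\langle f^\circ,f\rangle_\pi$ by Lemma 2.3. Since $e=f+y$, this gives

$$\bigl|a(\hat f,\hat e)-\|\hat f\|_A^2-\|f\|_\pi^2\bigr|\le C[f]\,\|f\|_\pi . \tag{4.5}$$

On the other hand, (4.4) gives

$$a(\hat e,\hat f)=\mu N^2-\eta\|e_0\|_A^2+\eta\,a(e^\circ,e_0)-a(\hat e,\hat g).$$

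Combining these relations with (4.2), we obtain

$$|\mu N^2-S^2|\le C[f]\,\|f\|_\pi+\sqrt\sigma\,S|e^\circ|_b+N\gamma . \tag{4.6}$$

*Case 1: $|\mu|\le r_0$.* By (4.4), (4.2) and (3.1),

$$[f]\le|\mu|(N+|e^\circ|_b)+\sqrt{2\sigma}\,S+\gamma,\qquad |e^\circ|_b\le[f]+CS .$$

Since $|\mu|\le\frac12$, it follows that

$$|e^\circ|_b\le C(|\mu|N+S+\gamma). \tag{4.7}$$

Substitution in (4.6) yields

$$|\mu N^2-S^2|\le C\bigl(|\mu|NS+(|\mu|+\sqrt\sigma)S^2+\gamma(N+S)\bigr). \tag{4.8}$$

For small $r_0$ and $\sigma_0$, the term in $S^2$ on the right can be absorbed, and

$$S^2\le C(|\mu|N^2+\gamma N+\gamma^2). \tag{4.9}$$

The constants in this case do not change if $r_0$ and $\sigma_0$ are decreased further.

We also need a lower bound for $S$. Apply (4.1) to $\hat e$, writing $\hat e=v_0+z$ with $z=\sum_\ell E_\ell v_\ell$. Then

$$\|v_0\|_A\le\sqrt{\eta\tau}\,N,\qquad\|z\|_A\le2\sqrt\tau\,N,\qquad\|z\|_\pi\le\sqrt\tau\,N,$$

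the last by Lemma 2.1(d). Lemma 2.3 then gives $\|\hat z\|_\pi\le C\sqrt\tau N$. In the identity

$$N^2=a(v_0,e_0)-a(v_0,e^\circ)+a(\hat z,\hat f)+a(\hat z,y),$$

bound the second term by (4.2), the last by (3.2), and the others by the Cauchy–Schwarz inequality. With (4.7), this gives

$$N\le C\sqrt\tau\,(S+|\mu|N+\gamma). \tag{4.10}$$

Suppose that $N>0$ and $\gamma\le|\mu|^{3/2}N$. Then $S\le C|\mu|^{1/2}N$ by (4.9), so (4.10) gives $|\mu|\ge c_1/\tau$. In particular, $\sigma\le K/\tau\le C|\mu|$. Now (4.8) gives

$$|\mu-S^2/N^2|\le C|\mu|^{3/2},$$

and hence $|\arg\mu|\le C_1|\mu|^{1/2}$. Decrease $r_0$, and then $c_1$, so that they satisfy the inequalities in the statement. We have shown that $\mu\in\Sigma$.

Thus, if $\mu\notin\Sigma$, either $N=0$ or $|\mu|^{3/2}N<\gamma$. Also, $\|e\|_*\le C(N+\gamma)$ by (4.7) and (4.9). This proves (4.3) in the present case. Taking $g=0$ shows that $\mu I-Z$ is nonsingular, also for $\mu=0$.

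*Case 2: $|1-\mu|\ge1+r_1$.* The number $r_1$ is now fixed in terms of $K$. Applying $PA=I-T$ to (4.4) gives

$$(1-\mu)f-Tf=-\eta PAe_0-PAg .$$

By Lemmas 2.1(c) and 2.3 and by (4.2), $r_1\|f\|_\pi\le\sqrt{\sigma'}S+C\gamma$. We also have $(1-\mu)e=y-\eta e_0-g$. Therefore (3.1), (2.1) and (4.2) give

$$\|f\|_\pi+|e^\circ|_b+|f^\circ|_b\le C(\sqrt{\sigma_0}\,S+\gamma). \tag{4.11}$$

Put $U=N+S$, and suppose that $U>0$ and $\gamma\le\sqrt{\sigma_0}\,U$. The left side of (4.11) is then at most $C\sqrt{\sigma_0}\,U$, and $[f]\le CU$. By (4.6),

$$|\mu N^2-S^2|\le C\sqrt{\sigma_0}\,U^2 .$$

From (4.5) and $|a(\hat f,\hat e)|\le\frac12(\|\hat f\|_A^2+N^2)$, we get

$$\|\hat f\|_A^2+\|f\|_\pi^2\le N^2+C\sqrt{\sigma_0}\,U^2 .$$

From (4.2), we get $\sqrt\eta\|e_0\|_A\le N+\sqrt\sigma|e^\circ|_b$. Hence $S^2\le2N^2+C\sqrt{\sigma_0}\,U^2$.

For small $\sigma_0$, it follows that $U\le3N$ and that $\mu$ is within $C\sqrt{\sigma_0}<r_1$ of the interval $[0,2]$. This contradicts $|1-\mu|\ge1+r_1$. Fix such a $\sigma_0$. Then $U\le\gamma/\sqrt{\sigma_0}$, and (4.11) gives $\|e\|_*\le C\gamma$.

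The two cases cover the complement of $\Sigma$. ∎

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, for each $k$ there is a polynomial $p_k$ of degree at most $k$, with $p_k(0)=1$, such that*

$$\|p_k(Z)\|_A\le C\Theta\sqrt\tau\,\exp(-ck/\sqrt\tau). \tag{4.12}$$

*Consequently, $k$ steps of Algorithm 3, with left preconditioning and the inner product $a(\cdot,\cdot)$, reduce the preconditioned residual by at least this factor. With the Euclidean inner product and left or right preconditioning, the bound is multiplied by $\operatorname{cond}(A)^{1/2}$.*

*Proof.* Call the part of $\Sigma$ with $|\mu|<r_0$ the cusp. There $|\arg\mu|\le\frac12$, so $|1-\mu/2|^2\le1-|\mu|/2$. On the rest of $\Sigma$,

$$|1-\mu/2|^2=\tfrac12(1+|1-\mu|^2)-\tfrac14|\mu|^2\le1-r_0^2/8 .$$

Thus

$$|1-\mu/2|\le e^{-c|\mu|}\qquad(\mu\in\Sigma). \tag{4.13}$$

Let $\lambda=c_1/(2\tau)$ and $\xi(\mu)=(4+\lambda-2\mu)/(4-\lambda)$. Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$. If $\xi(\mu)=\cos\vartheta$, then $|\mathcal T_j(\xi(\mu))|\le e^{j|\operatorname{Im}\vartheta|}$.

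In the cusp we may take $\vartheta=2\arcsin t$, where $t=\sqrt{(\mu-\lambda)/(4-\lambda)}$. Here $|t|\le\frac12$ and $\operatorname{Re}t\ge c|\mu|^{1/2}$. Hence

$$|\operatorname{Im}\vartheta|\le C|\operatorname{Im}t|=C\frac{|\operatorname{Im}t^2|}{2\operatorname{Re}t}\le C|\mu| .$$

On the rest of $\Sigma$, $|\operatorname{Im}\vartheta|$ is bounded and $|\mu|\ge r_0$, so again $|\operatorname{Im}\vartheta|\le C|\mu|$.

By (4.13), there is therefore an integer $\nu$, depending only on $K$, such that

$$p(\mu)=(1-\mu/2)^{\nu j}\,\frac{\mathcal T_j(\xi(\mu))}{\mathcal T_j(\xi(0))}$$

satisfies $|p|\le1/\mathcal T_j(\xi(0))\le2e^{-j\sqrt\lambda}$ on $\Sigma$. Take $j=\lfloor k/(\nu+1)\rfloor$.

The bound (4.3) extends by continuity to $\partial\Sigma$, and its integral along $\partial\Sigma$ is at most $C\sqrt\tau$. Cauchy's formula and (2.2) give (4.12). The assertions on GMRES follow from its minimization property. For the Euclidean versions, note that $\|p(Z)\|_2$ and $\|Ap(Z)A^{-1}\|_2$ are both at most $\operatorname{cond}(A)^{1/2}\|p(Z)\|_A$. ∎

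Bounding GMRES by a resolvent integral is a standard technique; see [18]. The resolvent bound also gives a two-stage version, which can be compared with the qualitative result [2, Theorem 3.1].

**Corollary 4.3.** *Assume the hypotheses of Theorem 4.1, and replace $G_\ell$, $\ell\ge1$, by $P_\ell$ from (1.3). Suppose that $\|R_\ell^{s(\ell)}v\|_A\le\theta\|v\|_A$ on each $V_\ell$. There is $c_2>0$, depending only on $K$, such that Theorem 4.2 remains valid whenever $\theta\le c_2\Theta^{-1}\tau^{-3/2}$.*

*Proof.* Let $u=\sum_\ell E_\ell v_\ell$ with $v_\ell\in V_\ell$. It agrees with $\sum_\ell v_\ell$ on $X$. The dual form of Definition 2.2(a) thus gives $\|\hat u\|_A^2\le K\sum_\ell\|v_\ell\|_A^2$. Also, $|u|_b^2\le\sum_\ell\|v_\ell\|_A^2$. Hence $\|u\|_*^2\le C\sum_\ell\|v_\ell\|_A^2$.

Taking $v_\ell=R_\ell^{s(\ell)}\Pi_\ell e$ shows that $Z$ is perturbed by at most $C\theta\Theta$ in the norm $\|\cdot\|_*$. Outside $\Sigma$, the resolvent of $Z$ is bounded by $C\tau^{3/2}$; in the disc $|\mu|<c_1/\tau$ this follows from the maximum modulus principle. For small $c_2$, a Neumann series preserves the conclusions of Theorem 4.1, with twice the constant in (4.3). ∎

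## 5. The Model Problem

Let $d\ge2$, and let $M\ge2$, $m$, $w$ be integers with $1\le w\le m/8$. Put

$$h=\frac1{Mm},\qquad H=mh,\qquad\delta=wh,\qquad\Lambda=\{1,\dots,Mm-1\}^d .$$

Assign arbitrary coefficients $c_{ij}\in[1,\alpha]$ to the nearest-neighbor edges of $\mathbb Z^d$, and write $\mathcal Lu(i)=\sum_jc_{ij}(u(i)-u(j))$. Let $A$ be $\mathcal L$ on $\Lambda$ with zero exterior values. For $d=2$ and $\alpha=1$ this is the five-point Laplacian.

The sets $W_\ell$ are the intersections of $\Lambda$ with the cubes $\prod_{\nu}[k_\nu m,(k_\nu+1)m)$. The set $\Omega_\ell$ consists of the points of $\Lambda$ within distance $w$ of $W_\ell$. Distances are taken in the maximum norm, and $B(i,r)$ denotes a ball in this norm. The coarse space consists of the continuous piecewise multilinear functions on the grid $m\mathbb Z^d$ that vanish on the boundary of $[0,Mm]^d$.

In this section, constants depend only on $d$ and $\alpha$. We use the elliptic Harnack inequality, a consequence of Delmotte's theorem [5]: a nonnegative function with $\mathcal Lu=0$ on $B(i,2r)$ satisfies $\max u\le C\min u$ on $B(i,r)$.

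**Lemma 5.1.** *In the model problem, $q_\ell\ge c$ on $W_\ell$.*

*Proof.* We first derive a standard consequence of the Harnack inequality. For integers $r\ge1$,

$$u\ge0,\quad\mathcal Lu\ge0\text{ on }B(i,5r),\quad u\ge1\text{ on }B(i,r)\quad\Longrightarrow\quad u\ge c\text{ on }B(i,2r). \tag{5.1}$$

For bounded $r$, this holds because $\mathcal Lu(j)\ge0$ implies $u(j)\ge c\,u(j')$ for each neighbor $j'$ of $j$.

For large $r$, let $\varphi$ equal $1$ on $B(i,r)$, vanish outside $B(i,5r)$, and be harmonic in between. Then $u\ge\varphi$. Writing $\mathcal D$ for the energy form on $\mathbb Z^d$, we have $\mathcal D(\varphi,\varphi)\ge cr^{d-2}$ by Friedrichs' inequality.

Choose two cutoff functions with differences $O(1/r)$. The first, $\zeta$, equals $1$ on $B(i,2r)$ and vanishes outside $B(i,3r)$. The second, $\chi$, equals $1$ on the edges where $\zeta$ varies, and is supported well inside the shell $Y=B(i,4r)\setminus B(i,3r/2)$. Harmonicity of $\varphi$ gives

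$$\mathcal D(\chi\varphi,\chi\varphi)=\sum_{\{j,j'\}}c_{jj'}\varphi(j)\varphi(j')(\chi(j)-\chi(j'))^2\le Cr^{d-2}\max_Y\varphi^2,$$

$$\mathcal D(\varphi,\varphi)=\mathcal D(\varphi,\zeta)=\mathcal D(\chi\varphi,\zeta)\le Cr^{d-2}\max_Y\varphi .$$

So $\max_Y\varphi\ge c$. The shell is connected, and a bounded chain of Harnack inequalities gives $\min_Y\varphi\ge c$. The minimum principle proves (5.1).

Now let $u=q_\ell$ on $\Lambda$ and $u=1$ outside $\Lambda$. Then $0\le u\le1$, $u=1$ on $X_\ell$, and $\mathcal Lu=E_\ell\pi-\kappa$ on $\Omega_\ell$. Hence $\mathcal Lu\ge0$ outside the set

$$\mathcal B=(\Lambda\setminus\Omega_\ell)\cup\{j\in\Omega_\ell\setminus W_\ell:\ j\text{ is adjacent to }\mathbb Z^d\setminus\Lambda\}.$$

Fix $i\in W_\ell$, and let $t=\min\{w,\operatorname{dist}(i,\mathbb Z^d\setminus\Lambda)\}$. Move from $i$, one coordinate at a time, away from the interior faces of $W_\ell$, until the distance from all other $W_k$ exceeds $2t$. If $t<w$, continue for $2t$ steps straight toward and across the nearest face of $\Lambda$.

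This path has length at most $Ct$ and stays at distance at least $t/2$ from $\mathcal B$. The ball of radius $t$ about its end lies in $X_\ell\cup(\mathbb Z^d\setminus\Lambda)$, where $u=1$. If $t\ge11$, a bounded number of applications of (5.1) along the path, with $r=\lfloor t/11\rfloor$, gives $u(i)\ge c$. If $t<11$, use the inequality between neighbors along the path. ∎

**Theorem 5.2.** *For the model problem there are positive constants $C,c,\eta_0$, depending only on $d$ and $\alpha$, with the following properties.*

(a) *Algorithm 1 has convergence factor at most $1-cH\delta$. Algorithm 2, with $B_\ell=2\operatorname{Diag}(A_\ell)$ and any number $s\ge1$ of inner iterations, has convergence factor at most $1-c\min\{H\delta,sh^2\}$.*

(b) *Without a coarse space, $k$ steps of Algorithm 3 in the energy inner product reduce the preconditioned residual by at least the factor*

$$C(Hh)^{-1/2}\exp\bigl(-ck\sqrt{H\delta}\bigr).$$

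(c) *With the multilinear coarse space, take $\eta=1$ if $\delta/H\le\eta_0$, and $\eta=\eta_0$ otherwise. The corresponding factor is*

$$C(H/h)^{1/2}\exp\bigl(-ck\sqrt{\delta/H}\bigr).$$

*In the Euclidean inner product, the bounds in (b) and (c) are multiplied by $C/h$.*

*Proof. Uniformity.* Each edge meets a bounded number of the sets $\Omega_\ell$, which gives Definition 2.2(a). Part (b) of the definition is Lemma 5.1.

Given $u$ on $W_\ell$, reflect it evenly across the interior faces, and multiply by a cutoff that falls linearly from $1$ on $W_\ell$ to $0$ at distance $w+1$. This gives $v_\ell\in V_\ell$, equal to $u$ on $W_\ell$, with

$$\|v_\ell\|_A^2\le C\Bigl(|u|_\ell^2+w^{-2}\sum_{W_\ell\setminus X_\ell}|u|^2\Bigr),\qquad\|v_\ell\|_2^2\le C\sum_{W_\ell}|u|^2 . \tag{5.2}$$

The set $W_\ell\setminus X_\ell$ consists of layers of width $w$ along the interior faces. Each of its points is carried into $X_\ell$ by at most $d$ coordinate shifts of length $w$. Summing differences along these shifts shows, for $u\in V^\circ$, that

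$$\sum_{W_\ell}|u|^2\le Cw^2|u|_\ell^2 .$$

With (5.2), this gives Definition 2.2(c). Comparing a face of $W_\ell$ with the $w$ layers next to it then bounds the sum of $|u|^2$ over the face by $Cw|u|_\ell^2$. Thus we may take $\Theta=C\sqrt w$.

*Stable decomposition.* On a line of $m$ or $m-1$ points,

$$\max|u|^2\le Cm^{-1}\sum_j|u(j)|^2+Cm\sum_j|u(j+1)-u(j)|^2 .$$

Applying this in (5.2) gives, for arbitrary $u$, a decomposition $u=\sum_\ell E_\ell v_\ell$ with

$$\sum_\ell\|v_\ell\|_A^2\le C\Bigl(\frac mw\|u\|_A^2+\frac1{mw}\|u\|_2^2\Bigr). \tag{5.3}$$

This is the small-overlap estimate of [7]. Since $\|u\|_2\le Ch^{-1}\|u\|_A$, the one-level constant is $\tau=C/(H\delta)$. By (5.2), the constant in Theorem 3.1 is at most $C/(H\delta)+C/(sh^2)$. Parts (a) and (b) now follow from Theorems 3.1 and 4.2.

For (c), let $v_0$ be the standard coarse quasi-interpolant of $u$ [17, Chapter 3]. It satisfies $\|v_0\|_A\le C\|u\|_A$ and $\|u-v_0\|_2\le Cm\|u\|_A$. Applying (5.3) to $u-v_0$ gives (4.1) with

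$$\tau=C(\eta^{-1}+m/w).$$

*The constant $\sigma$.* Let $v\in V_0$. On a coarse cell, each squared edge difference of $v$ is at most $Cm^{-d}$ times the energy of $v$ on that cell. Counting edges gives $|v|_\Gamma^2\le C(w/m)\|v\|_A^2$. It also shows that the energy of $v$ on edges joining different $W_\ell$ is at most $Cm^{-1}\|v\|_A^2$. Therefore, for $u\in V^\circ$,

$$|a(v,u)|\le|v|_\Gamma|u|_b+Cm^{-1/2}\|v\|_A\|u\|_A\le C\sqrt{w/m}\,\|v\|_A|u|_b .$$

We may take $\sigma=C\eta w/m$, and then $\sigma\tau\le C$. This fixes $K$, and hence $\sigma_0$, in terms of $d$ and $\alpha$.

*The constant $\sigma'$.* Lemma 2.3 always permits $\sigma'=K\eta$. It remains to show that, for $\eta=1$, we can take $\sigma'\to0$ as $w/m\to0$.

Fix a real $v\in V_0$ and an index $\ell$, and put $u=\Pi_\ell v$. Let $D_\ell$ be the energy of $v$ on the closed coarse cells meeting $\Omega_\ell$. Then $\|u\|_A^2\le D_\ell$ and $\sum_\ell D_\ell\le C\|v\|_A^2$.

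Define the depth of a point to be its distance from $\mathbb Z^d\setminus\Omega_\ell$. Let $\mathcal E(t)$ be the energy of $u$ on the edges whose ends both have depth at most $t$. Let $\zeta_t$ equal $1$ up to depth $t$ and fall linearly to $0$ at depth $2t$. Since $u$ vanishes at depth zero, Friedrichs' inequality gives

$$\|\zeta_tu\|_A^2\le C\mathcal E(2t)\le CD_\ell .$$

By Lemma 2.1(b), the support of $E_\ell\pi$ has depth at most $3w$. Lemma 2.1(d) therefore gives

$$\|E_\ell u\|_\pi^2\le\|\zeta_{3w}u\|_A^2\le C\mathcal E(6w). \tag{5.4}$$

We estimate the right side by a variant of Widman's hole-filling argument [19]. The energy of $v$ on the edges meeting $\Omega_\ell$ up to depth $2t$ is at most $C(t/m)D_\ell$. The identity $a(\zeta_tu,u)=a(\zeta_tu,v)$ thus gives

$$\mathcal E(t)\le C\sqrt{(\mathcal E(2t)-\mathcal E(t))D_\ell}+C\sqrt{t/m}\,D_\ell .$$

For any integer $J\ge1$, one of the values $t=6w2^j$, $0\le j<J$, satisfies $\mathcal E(2t)-\mathcal E(t)\le D_\ell/J$. Using this value to bound (5.4), and summing over $\ell$, we obtain

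$$\|PAv\|_\pi^2\le C\bigl(J^{-1/2}+\sqrt{2^Jw/m}\bigr)\|v\|_A^2 .$$

Choose first $J$ large and then $\eta_0$ small. In both cases of (c) we then have $\sigma,\sigma'\le\sigma_0$ and $\tau\le CH/\delta$. Theorem 4.2 applies, with $\Theta\sqrt\tau\le C\sqrt{H/h}$. The last assertion follows from $\operatorname{cond}(A)\le Ch^{-2}$. ∎

In the energy inner product, the two-level method therefore reaches a relative tolerance $\varepsilon$ in

$$O\bigl(\sqrt{H/\delta}\,\log(H/(h\varepsilon))\bigr)$$

steps, independently of the number of subdomains. By Corollary 4.3, the same holds when each local system is approximated by $O(\log(H/h))$ steps of an inner iteration with a fixed contraction factor in the energy norm.

## 6. Conclusion

For symmetric M-matrices and uniform decompositions, the lack of symmetry of the overlapping multisplitting does not prevent square-root acceleration. For the model problem, restricted additive Schwarz attains the rates of the classical one-level and two-level estimates, without any smoothness of the coefficients. Theorem 5.2(a) also gives a quantitative form of the observation in [2] that few inner iterations often suffice: $O(H\delta/h^2)$ damped Jacobi sweeps already give the bound obtained for exact solves.

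Three restrictions remain. The constants are not computed, and they depend on the coefficient contrast. For generous overlap, the two-level result requires a constant weight on the coarse correction. Finally, the accelerated bound is proved for sufficiently accurate inner solves, and we do not know whether it has an analogue for any number of inner iterations.
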